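# Phase-Bounded Broadcast Networks over Unit Ball Graphs: One Phase Is Undecidable in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillou, Sangnier and Sznajder proved that coverability in broadcast networks is ExpSpace-complete for protocols with one phase and decidable for protocols with two, when any graph may serve as the topology. We ask whether this extends to the usual model of radio networks, in which processes are points of $\mathbb R^d$ and hear each other at distance at most 1. We settle decidability for every dimension $d\ge1$ and every number of phases $k\ge1$. With one phase, coverability is Ackermann-complete for $d=1$, hyper-Ackermann-complete for $d=2$, and undecidable for each $d\ge3$. With two or more phases, it is undecidable in every dimension.

## 1 Introduction

*Parameterized networks.* A protocol meant for arbitrarily many identical processes has infinitely many instances. The coverability problem asks whether a process reaches a given error state in one of them. It is decidable when all processes can communicate with each other, by rendez-vous [15] or by broadcast [12]. In the ad hoc networks of Delzanno, Sangnier and Zavattaro [10], a broadcast reaches only the neighbors of the sender in an unknown graph, and the problem is undecidable. Bounding the length of simple paths restores decidability [10, 11], at a very high cost [2, 3].

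*Bounding phases.* Guillou, Sangnier and Sznajder [16] bound instead the number $k$ of phases, that is, of alternations of a process between broadcasting and receiving. Over arbitrary graphs, they show that coverability is ExpSpace-complete for $k=1$, decidable for $k=2$ and undecidable for $k\ge6$. Over lines, it is in P for $k\le2$ and undecidable for $k\ge4$. A different notion of phase has since been applied to rendez-vous over trees [9].

*Geometric topologies.* The algorithms of [16] for arbitrary graphs begin by unfolding the topology into a tree of unbounded degree. Radio networks are usually modelled by unit disk graphs [7] or, in space, by unit ball graphs. The unfolding leaves these classes: in the plane, no process has six pairwise non-adjacent neighbors. An error found by these algorithms may therefore be impossible in every physical deployment. To our knowledge, phase-bounded coverability over geometric topologies has not been studied.

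*Our contributions.* We show that coverability for $k$-phase-bounded protocols over unit ball graphs of $\mathbb R^d$ (with $k,d\ge1$) is decidable exactly when $k=1$ and $d\le2$. Section 4 proves the undecidability results, and Section 5 gives the exact complexity of the two remaining cases. The cases left open in [16] for arbitrary graphs and for lines are not addressed.

The main result is undecidability with one phase in dimension three. A process with one phase cannot broadcast after a reception. It can thus show that it did *not* hear another process, but it can never report that it did. We use geometry to get around this: a fixed finite pattern of non-adjacencies forces an adjacency, and does so with no loss of precision. The pattern is obtained from an explicit rigid framework on the sphere and from a theorem of Beckman–Quarles type [4] for inequalities.

Several ingredients are borrowed. Using receptions only to detect errors, and numbering messages cyclically, are ideas of [16]. Encoding a counter by a chain of tokens is familiar from Petri nets with data [17]. Our word encoding in the plane adapts the regions of timed Petri nets [1]. For $d\ge4$, the rigid framework comes from [8]. The longer proofs are given in the appendices.

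## 2 Preliminaries

We write $S$ for the unit sphere of $\mathbb R^d$, $e_1,\dots,e_d$ for the standard basis, and $\angle(x,y)\in[0^\circ,180^\circ]$ for the angle between nonzero vectors.

### 2.1 Networks of processes

A *broadcast protocol* is a tuple $P=(Q,\Sigma,q_{in},\Delta)$ consisting of finite sets of states and messages, an initial state, and a set of transitions. A transition is labelled by a broadcast $!!m$, a reception $?m$ or the internal action $\tau$. We let $R(q)$ be the set of messages that can be received in $q$.

A *topology* is a finite undirected graph without loops. Its vertices are the *processes*, and they all start in $q_{in}$. In a step, one process takes an internal transition or a broadcast. If it broadcasts $m$, each neighbor whose state $q$ satisfies $m\in R(q)$ must take a transition labelled $?m$. No other process moves.

A topology belongs to $\mathsf{UB}_d$ if its processes can be placed in $\mathbb R^d$ so that two distinct processes are adjacent exactly when their distance is at most 1. Processes may share a position. This does not change the class, since one can shrink the placement slightly and then perturb it.

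**Lemma 2.1.** *If $|x|,|y|\le1$ and $|x-y|>1$, then $x,y\ne0$ and $\angle(x,y)>60^\circ$. For $x,y\in S$ the converse holds.*

*Proof.* If $|y|\le|x|$ and $\angle(x,y)\le60^\circ$, then $|x-y|^2\le|x|^2+|y|^2-|x||y|\le1$. The other claims are immediate. ∎

### 2.2 Verification problem

For a class $\mathcal S$ of topologies, we consider the following problem.

> **Cover[$\mathcal S$]**
> **Input:** A protocol $P$ and a state $q_f$.
> **Question:** Does some execution over some topology of $\mathcal S$ bring a process to $q_f$?

The dimension $d$ is always fixed. We use the Ackermannian class $\mathbf F_\omega$ and the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ as defined in [19].

## 3 Phase-Bounded Protocols

**Definition 3.1** ([16]). A protocol is *$k$-phase-bounded* if $Q$ can be partitioned into classes $Q_0\ni q_{in}$ and $Q_i^b,Q_i^r$ ($1\le i\le k$) such that, with $Q_0^b=Q_0^r=Q_0$:

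1. an internal transition stays in its class;
2. a broadcast stays in some $Q_i^b$ with $i\ge1$, or goes from $Q_i^r$ to $Q_{i+1}^b$;
3. a reception stays in some $Q_i^r$ with $i\ge1$, goes from $Q_i^b$ to $Q_{i+1}^r$, or goes from $Q_k^b$ to $Q_k^r$.

For $k=1$, let $Q^b=Q_0\cup Q_1^b$. A process leaves $Q^b$ exactly at its first reception, and it never broadcasts afterwards.

The table compares our results with those of [16].

| Topologies | $k=1$ | $k=2$ | Larger $k$ |
|---|---|---|---|
| Lines [16] | in P | in P | undecidable for $k\ge4$ |
| All graphs [16] | ExpSpace-complete | decidable | undecidable for $k\ge6$ |
| $\mathsf{UB}_1$ | $\mathbf F_\omega$-complete | undecidable | undecidable |
| $\mathsf{UB}_2$ | $\mathbf F_{\omega^\omega}$-complete | undecidable | undecidable |
| $\mathsf{UB}_d$, $d\ge3$ | undecidable | undecidable | undecidable |

## 4 Undecidability Results

For one phase, we simulate a Minsky machine inside the neighborhood of a single process. That process only listens, and it checks that the broadcasts of its neighbors follow a program. We explain how a program tests non-adjacency, then adjacency, and then how the two tests give exact counters. Throughout, $\bot$ is a state with no outgoing transition, and a process *fails* when it enters $\bot$.

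### 4.1 Testing non-adjacency

A *program* has finitely many *registers* and *pools*. It is a finite automaton with an initial state $q_{in}$ that has no incoming edge, and a final state $q_f\ne q_{in}$. Its edges carry two kinds of instructions:

- $\mathsf{mv}(p,p')$, where $p\ne p'$, $p$ is a register, a pool or $\mathsf{new}$, and $p'$ is a register, a pool or $\mathsf{out}$;
- $\mathsf{probe}(r,p)$, where $r$ is a register and $p\neq r$ is a register or a pool.

Along every accepting path, the moves into and out of each register must alternate, beginning with a move in and ending with a move out. The register is *full* between a move in and the next move out. Probes may mention only full registers.

The associated protocol uses the instructions as messages. Its states are those of the automaton, the registers, the pools, $\mathsf{new}$, $\mathsf{out}$ and $\bot$. Its transitions are:

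- $(q,?m,q')$ for each edge, and $(q,?m,\bot)$ if the automaton state $q$ has no edge labelled $m$;
- $(q_{in},\tau,\mathsf{new})$;
- $(p,!!\mathsf{mv}(p,p'),p')$;
- $(r,!!\mathsf{probe}(r,p),r)$ and $(p,?\mathsf{probe}(r,p),\bot)$.

It is 1-phase-bounded: take $Q_0=\{q_{in},\mathsf{new}\}$, put the registers, the pools and $\mathsf{out}$ in $Q_1^b$, and put the rest in $Q_1^r$.

Consider an execution that ends when some process reaches $q_f$. We call this process the *controller* and its neighbors *tokens*.

**Lemma 4.1.** *The broadcasts of the tokens spell an accepting path. A full register holds exactly one token, and any other register holds none. At $\mathsf{probe}(r,r')$ with $r'$ a register, the tokens in $r$ and $r'$ are non-adjacent. Just after $\mathsf{probe}(r,p)$ with $p$ a pool, no token in $p$ is adjacent to the token in $r$.*

*Proof.* The controller stays in automaton states, where it receives every message. This gives the first claim. A token enters a register only by a move, and leaves it by a move or by failing. The path has as many moves out of a register as into it, so no token fails in a register. The other claims follow, because $\mathsf{probe}(r,p)$ makes every neighbor of its sender in state $p$ fail. ∎

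Tokens in pools may also be lost at any time, through probes by processes that the controller does not hear. Our reductions tolerate these losses.

Over $\mathsf{UB}_d$, we put the controller at the origin. The *direction* of a token at $x$ is $x/|x|$, and is arbitrary if $x=0$. By Lemma 2.1, distinct tokens whose directions form an angle of at most $60^\circ$ are adjacent.

To *build* an execution, we place all tokens on $S$ and first send them to $\mathsf{new}$, where they receive nothing. Each instruction $\mathsf{mv}(\mathsf{new},r)$ can then be given a fresh token at any point of $S$ we choose. A probe affects exactly the tokens of its target at angle at most $60^\circ$ from the sender.

### 4.2 Testing adjacency

A *drawing* of a finite graph $H$ is a map $h$ from its vertices to $S$ such that $\angle(h(y),h(z))>60^\circ$ for every edge $yz$.

**Definition 4.2.** A *gadget* is a finite graph $H$ with two distinct vertices $s,t$ such that
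$$\sup\{\angle(h(s),h(t)) : h\text{ a drawing of }H\}=60^\circ.$$
The angles $\angle(h(s),h(t))$ attained by drawings are called *admissible*.

**Example 4.3.** For $d=2$, the graph $K_6$ minus the edge $st$ is a gadget, since six points of a circle cannot be pairwise more than $60^\circ$ apart. Every angle below $60^\circ$ is admissible: divide the long arc from $s$ to $t$ into five equal parts.

A gadget gives a macro $\mathsf{near}(r,r')$. The registers $r,r'$ stand for $s,t$. The macro moves fresh tokens into auxiliary registers, one for each other vertex of $H$. It then probes along every edge of $H$ and moves the auxiliary tokens to $\mathsf{out}$.

By Lemmas 4.1 and 2.1, the directions of these tokens form a drawing. So the tokens in $r$ and $r'$ are at angle at most $60^\circ$, and hence adjacent. Conversely, any two tokens of $S$ at an admissible angle can pass the test, since a drawing can be moved onto them by an isometry. The pools are not affected.

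The equality in Definition 4.2 is essential, as large counter values will need admissible angles very close to $60^\circ$. For $d\ge3$ we obtain it from a local and a global rigidity statement.

Let $Y\subset S$ be finite. A *strut* of $Y$ is a pair of its points at angle exactly $60^\circ$. A set $J$ of struts is *blocking* if the inclusion $Y\to S$ is not a limit of maps $Y\to S$ that send every pair of $J$ to a pair at angle greater than $60^\circ$.

**Lemma 4.4.** *For every $d\ge3$, some finite $Y\subset S$ has a blocking set of struts.*

For $d\ge4$, the root system $D_d$ works by [8]. For $d=3$ this root system is the cuboctahedron, whose struts can all be lengthened at once. In Appendix A.1 we brace it with two tetrahedra and 24 further points. One infinitesimal motion survives, and we remove it by adding a rotated copy of the whole configuration.

Call a map $f$ from a subset of $S$ to $S$ *separating* if $\angle(x,y)>60^\circ$ implies $\angle(f(x),f(y))\ge60^\circ$.

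**Lemma 4.5.** *For $d\ge3$, every separating map defined on a dense subset of $S$ is the restriction of an isometry.*

No continuity is assumed. The proof is in Appendix A.2.

**Lemma 4.6.** *For every $d\ge3$ there is a gadget.*

*Proof.* Take $Y$ from Lemma 4.4 and a minimal blocking set $J$. The empty set is not blocking, so we can choose $\{s,t\}\in J$. Let $Y\subseteq Y_1\subseteq Y_2\subseteq\cdots$ be finite sets whose union is dense in $S$. Let $H_m$ be the graph on $Y_m$ whose edges are the pairs at angle greater than $60^\circ$ and the struts of $J$ other than $\{s,t\}$.

By minimality, there are maps $Y\to S$ arbitrarily close to the inclusion that lengthen all the struts of $J$ other than $\{s,t\}$. Extend them by the identity on $Y_m\setminus Y$. Those close enough to the inclusion are drawings of $H_m$. So the supremum in Definition 4.2 is at least $60^\circ$ for every $H_m$.

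Suppose that no $H_m$ is a gadget. Then each $H_m$ has a drawing $h_m$ that also lengthens $\{s,t\}$. A subsequence of $(h_m)$ converges pointwise on $\bigcup_mY_m$. Its limit is separating, so by Lemma 4.5 it agrees with an isometry $\varphi$. Along this subsequence, the maps $\varphi^{-1}h_m$ lengthen all of $J$ and converge on $Y$ to the inclusion. This is impossible, as $J$ is blocking. ∎

### 4.3 Simulating a Minsky machine

The tokens of a counter will lie on a zigzag between two circles of latitude.

**Lemma 4.7.** *Let $d\ge3$ and $N\in\mathbb N$. For every $\theta$ close enough to $60^\circ$, there are $w_0,\dots,w_N\in S$ such that $\angle(w_i,w_{i+1})=\theta$, and $\angle(w_i,w_j)>60^\circ$ whenever $j-i\ge3$ is odd.*

*Proof.* Let $\delta=1/(N+3)$ radians and $\rho^2=(1+\cos\theta)/(1+\cos\delta)\le1$. Put
$$w_i=\big(\rho\cos i\delta,\ \rho\sin i\delta,\ (-1)^i\sqrt{1-\rho^2},\ 0,\dots,0\big).$$
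For odd $m=j-i$ we have $w_i\cdot w_j=\rho^2(1+\cos m\delta)-1$. This equals $\cos\theta$ for $m=1$. For $3\le m\le N$ it is less than $1/2$ when $\theta=60^\circ$, and hence also for nearby $\theta$. ∎

**Theorem 4.8.** *For every $d\ge3$, Cover[$\mathsf{UB}_d$] is undecidable for 1-phase-bounded protocols.*

*Proof.* Fix a gadget, which depends only on $d$. We reduce from the halting problem for two-counter machines started with zero counters [18].

Define the *class* $\kappa(n)$ to be $\mathsf{zero}$ if $n=0$, and otherwise $\mathsf{odd}$ or $\mathsf{even}$ according to the parity of $n$. Each counter has registers $\mathsf{top}$ and $\mathsf{aux}$, and one pool per class. The automaton stores the location of the machine and the class of each counter. It starts by moving a fresh token into each $\mathsf{top}$. At the halting location, it empties the registers and accepts. An operation on a counter of value $n$ is simulated as follows.

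- *Zero test.* Check that the stored class is $\mathsf{zero}$.
- *Increment.* Do $\mathsf{mv}(\mathsf{new},\mathsf{aux})$. From $\mathsf{aux}$, probe each pool whose class has the parity of $n$. Do $\mathsf{mv}(\mathsf{top},\kappa(n))$ and $\mathsf{mv}(\mathsf{aux},\mathsf{top})$, and store $\kappa(n+1)$.
- *Decrement,* if the stored class is not $\mathsf{zero}$. Guess a class $\kappa$ of the opposite parity. Do $\mathsf{mv}(\kappa,\mathsf{aux})$, $\mathsf{near}(\mathsf{top},\mathsf{aux})$, $\mathsf{mv}(\mathsf{top},\mathsf{out})$ and $\mathsf{mv}(\mathsf{aux},\mathsf{top})$, and store $\kappa$.

Suppose that $q_f$ is covered over $\mathsf{UB}_d$. We show by induction that the accepting path is a run of the machine. The invariant for a counter of value $n$ is that the stored class is $\kappa(n)$, and that there are distinct tokens $t_0,\dots,t_n$ such that:

1. $t_n$ is in $\mathsf{top}$, and each token in a pool $\kappa$ is some $t_i$ with $i<n$ and $\kappa(i)=\kappa$;
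2. if $t_i$ is in a pool, $j\le n$, and $j-i\ge3$ is odd, then $t_i$ and $t_j$ are non-adjacent.

Losses preserve the invariant, and it makes zero tests exact. In an increment, the probes establish (2) for $j=n+1$. In a decrement, the token taken from the pool is some $t_i$ with $n-i$ odd. It is adjacent to $t_n$, so (2) forces $i=n-1$, and then $\kappa=\kappa(n-1)$. The invariant is maintained, and the machine halts.

Conversely, suppose that the machine halts with counters bounded by $N$. Choose an admissible $\theta$ for which Lemma 4.7 holds. Whenever a token $t_i$ is created, use a fresh token at $w_i$. Then no token fails, and every $\mathsf{near}$ test can be passed. So $q_f$ is covered over $\mathsf{UB}_d$. ∎

### 4.4 Two phases in any dimension

With two phases, the computation can be spread along a line. *Speakers* broadcast configurations of a Turing machine. Each *listener* checks that two speakers broadcast consecutive configurations, and then reports to the next listener.

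Over arbitrary graphs this fails, because nothing forces consecutive listeners to hear a common speaker. Over $\mathsf{UB}_d$, the number of pairwise non-adjacent neighbors of a process is at most a constant $\alpha$. We make each listener hear $\alpha-1$ pairwise non-adjacent *guards*, none of them adjacent to its second speaker or to the next listener. These two processes must then be adjacent. Appendix B gives the full proof.

**Theorem 4.9.** *For every $d\ge1$ and $k\ge2$, Cover[$\mathsf{UB}_d$] is undecidable for $k$-phase-bounded protocols.*

## 5 Cover in 1-Phase-Bounded Protocols in Dimensions 1 and 2

Fix a 1-phase-bounded protocol and let $d=2$. Write the polar angle of a direction as $60^\circ(\sigma+\xi)$, with a *sector* $\sigma\in\mathbb Z_6$ and an *offset* $\xi\in[0,1)$. Two directions with $\xi<\xi'$ form an angle of at most $60^\circ$ exactly when $\sigma-\sigma'\in\{0,1\}$. A neighborhood can therefore be represented by a word, with the neighbors listed by increasing offset.

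An *abstract configuration* is a pair $(q,w)\in Q\times(\mathbb Z_6\times Q^b)^*$, and $q$ is called its *center*. It is *initial* if all its states are $q_{in}$. The letters at positions $i<j$ *clash* if their sectors satisfy $\sigma_i-\sigma_j\in\{0,1\}$. There are three kinds of *abstract steps*.

1. The center or one letter takes an internal transition.
2. The center takes a transition $!!m$. Every letter that can receive $m$ is erased.
3. A letter takes a transition $!!m$. The center receives $m$ if it can. Every letter that clashes with the sender and can receive $m$ is erased.

An *abstract run* interleaves abstract steps with *losses*, which erase arbitrary letters. For $d=1$ the definitions are the same, except that the sectors are the two directions and letters clash when their sectors are equal.

**Lemma 5.1.** *For $d\le2$, the state $q_f$ is coverable over $\mathsf{UB}_d$ if and only if an abstract run leads from an initial configuration to one with center $q_f$.*

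A shortest such run, read backwards, gives a bad sequence for the subword order, or for multiset inclusion if $d=1$. This yields the upper bounds.

**Lemma 5.2.** *For 1-phase-bounded protocols, Cover[$\mathsf{UB}_1$] is in $\mathbf F_\omega$ and Cover[$\mathsf{UB}_2$] is in $\mathbf F_{\omega^\omega}$.*

For the lower bounds we use programs again. On a line, the tokens on one side of the controller form a clique, so a probe resets a pool. In the plane, the gadget of Example 4.3 lets a program compare directions, and so maintain a lossy channel.

**Lemma 5.3.** *For 1-phase-bounded protocols, Cover[$\mathsf{UB}_1$] is $\mathbf F_\omega$-hard and Cover[$\mathsf{UB}_2$] is $\mathbf F_{\omega^\omega}$-hard.*

The three lemmas are proved in Appendix C. Together they give the last two entries of our table.

**Theorem 5.4.** *For 1-phase-bounded protocols, Cover[$\mathsf{UB}_1$] is $\mathbf F_\omega$-complete and Cover[$\mathsf{UB}_2$] is $\mathbf F_{\omega^\omega}$-complete.*

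## A Proofs of Section 4.2

### A.1 Proof of Lemma 4.4

For a map $v:Y\to\mathbb R^d$, write $[y,z]=v(y)\cdot z+y\cdot v(z)$. We call $v$ a *deformation* if $v(y)\cdot y=0$ for all $y$, and $[y,z]\le0$ for every strut. It is *trivial* if it is the restriction of a skew-symmetric linear map. Subtracting such a map from $v$ changes no bracket. The set $Y$ is *locked* if all its deformations are trivial.

We use two results of [8].

- If all brackets vanish on a set that spans $\mathbb R^d$, then $v$ is trivial on that set [8, Lemma 2.1].
- For $d\ge4$, the set $\{(\pm e_i\pm e_j)/\sqrt2:i\ne j\}$ is locked [8, Corollary 3.4].

The next lemma is a form of a theorem of Connelly and of Roth and Whiteley (see [8, Theorem 2.2]). We include a proof because our set for $d=3$ also has pairs closer than $60^\circ$.

**Lemma A.1.** *If $Y$ is locked and has a strut, then the set of all its struts is blocking.*

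*Proof.* Suppose that maps $h_m$ lengthen every strut and converge to the inclusion. Compose each $h_m$ with an orthogonal map so as to minimize $\varepsilon_m=(\sum_y|h_m(y)-y|^2)^{1/2}$. Then $\varepsilon_m>0$ and $\varepsilon_m\to0$. Differentiating along rotations shows that $\sum_y(h_m(y)-y)\cdot\Omega y=0$ for every skew-symmetric $\Omega$.

A subsequence of the maps $y\mapsto(h_m(y)-y)/\varepsilon_m$ converges to some $v$ of norm 1. Passing to the limit in $|h_m(y)|^2=1$, and in $h_m(y)\cdot h_m(z)<y\cdot z$ for struts, shows that $v$ is a deformation. It is nonzero and orthogonal to all trivial deformations, a contradiction. ∎

It remains to find a locked set for $d=3$. Let
$$C=\{(\pm e_i\pm e_j)/\sqrt2:i\ne j\},\qquad U^\pm=\{(\epsilon_1,\epsilon_2,\epsilon_3)/\sqrt3:\epsilon_i\in\{1,-1\},\ \epsilon_1\epsilon_2\epsilon_3=\pm1\}.$$
These are a cuboctahedron and two regular tetrahedra. For $p\in C$ and each of the two vectors $e\in\{\pm e_1,\pm e_2,\pm e_3\}$ orthogonal to $p$, put
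$$x(p,e)=\tfrac12p+\tfrac{\sqrt3}2e.$$
Let $K$ consist of $C$, $U^+$, $U^-$ and these 24 points. For $p\in C$, let $p^*$ be one of the two points of $C$ orthogonal to $p$. It lies in the same coordinate plane as $p$.

**Lemma A.2.** *After subtracting a trivial deformation, every deformation $v$ of $K$ vanishes outside $C$ and satisfies $v(p)=\lambda_pp^*$ on $C$, where $|\lambda_p|$ does not depend on $p$.*

*Proof. First step: hexagons.* If $y_0,\dots,y_5$ form a regular hexagon on a great circle, then $y_{i-1}+y_{i+1}=y_i$. Hence $\sum_i[y_i,y_{i+1}]=\sum_iv(y_i)\cdot y_i=0$. All six terms are nonpositive, so they vanish. This applies to the hexagons
$$p,\quad x(p,e),\quad x(-p,e),\quad -p,\quad x(-p,-e),\quad x(p,-e).$$
It also applies to each strut $\{p,q\}$ of $C$, which lies on the hexagon $p,\ q,\ q-p,\ -p,\ -q,\ p-q$ of $C$.

*Second step: tetrahedra.* Two vertices $u\ne u'$ of the same tetrahedron agree in exactly one coordinate. So $u+u'=\frac2{\sqrt3}e$ for a signed basis vector $e$, and $u,u',e$ are orthogonal to one pair $\pm p$ of $C$. We say that $x=x(p,e)$ and $x'=x(-p,e)$ are *attached* to this tetrahedron. Each of the 24 points arises once in this way. The points $x(p,e)$ and $x(p,-e)$ are attached to different tetrahedra, since changing the sign of one coordinate exchanges $U^+$ and $U^-$.

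The pairs $ux,ux',u'x,u'x'$ are struts, and $3u+3u'-2x-2x'=0$. Take the inner product of this relation with $3v(u)+3v(u')-2v(x)-2v(x')$. Since $[x,x']=0$, we get
$$9[u,u']=6\big([u,x]+[u,x']+[u',x]+[u',x']\big)\le0.$$
The vertices of a tetrahedron sum to zero, so its six brackets sum to $-\sum_uv(u)\cdot u=0$. Thus all brackets in the display vanish, and $v$ is trivial on each tetrahedron.

We may now assume that $v=0$ on $U^+$ and $v=\Omega$ on $U^-$, with $\Omega$ skew-symmetric. If $x$ is attached to $U^+$, then $v(x)$ is orthogonal to the basis $u,u',x$, so $v(x)=0$. In the same way, $v(x)=\Omega x$ if $x$ is attached to $U^-$.

*Third step: the cuboctahedron.* For $p\in C$, choose $e$ so that $x^-=x(p,e)$ is attached to $U^-$, and let $x^+=x(p,-e)$. As $x^++x^-=p$,
$$0=[p,x^+]+[p,x^-]=p\cdot\Omega x^-=\tfrac{\sqrt3}2\,p\cdot\Omega e.$$
The points of $C$ orthogonal to $e_i$ span $e_i^\perp$, and $e_i\cdot\Omega e_i=0$. So $\Omega=0$, and $v$ vanishes outside $C$.

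Now $0=[p,x^-]=\frac{\sqrt3}2v(p)\cdot e$, which gives $v(p)=\lambda_pp^*$. For a strut $\{p,q\}$ of $C$ we have $|p^*\cdot q|=|p\cdot q^*|=1/2$. Hence $[p,q]=0$ implies $|\lambda_p|=|\lambda_q|$. The struts of $C$ form a connected graph, and the lemma follows. ∎

Consider the following points of $K$:
$$n=\tfrac1{\sqrt2}(1,-1,0),\qquad a=\tfrac1{\sqrt2}(1,1,0),\qquad b=x(-a,e_3),\qquad c=x(-a,-e_3).$$
The points $a,b,c$ are orthogonal to $n$ and pairwise $120^\circ$ apart. Let $K'$ be the image of $K$ under the rotation about $n$ that maps $a\mapsto b\mapsto c\mapsto a$.

**Lemma A.3.** *The set $K\cup K'$ is locked.*

*Proof.* A deformation of $K$ normalized as in Lemma A.2 has $v(a)=\lambda n$ and $v(n)=\lambda'a$ with $|\lambda|=|\lambda'|$, and $v(b)=v(c)=0$. Therefore
$$[n,a]=\lambda+\lambda',\qquad[n,b]=[n,c]=-\lambda'/2.$$
So every deformation of $K$ satisfies $[n,b]=[n,c]$. If all three brackets are equal, then $\lambda=-3\lambda'/2$. This forces $\lambda=\lambda'=0$, and the deformation is trivial. By symmetry, every deformation of $K'$ satisfies $[n,c]=[n,a]$, and is trivial if all three brackets are equal.

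A deformation of $K\cup K'$ satisfies both equalities. It is therefore trivial on $K$ and on $K'$. The two skew-symmetric maps agree on the basis $n,a,b$, so they are equal. ∎

Lemma 4.4 now follows from Lemma A.1, applied to $K\cup K'$ for $d=3$ and to the root system for $d\ge4$.

### A.2 Proof of Lemma 4.5

Let $B(x)$ be the open cap of radius $30^\circ$ centered at $x$. Let $\mu$ be the uniform probability measure on $S$, and let $\beta=\mu(B(x))$. We use the isodiametric inequality [5, Theorem 1.2]: a measurable set of diameter at most $60^\circ$ has measure at most $\beta$, and in case of equality its closure is a closed cap of radius $30^\circ$.

*First step: preimages of caps are caps.* Let $f$ be separating with dense domain. Let $M\subseteq S\times S$ be the closure of its graph, and let $M(x)=\{a:(x,a)\in M\}$, which is nonempty. If $a\in M(x)$, $b\in M(y)$ and $\angle(x,y)>60^\circ$, then $\angle(a,b)\ge60^\circ$.

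The set $W=\{(x,c):M(x)\cap B(c)\ne\emptyset\}$ is $\sigma$-compact, hence measurable. For fixed $c$, its section $A_c$ has diameter at most $60^\circ$, so $\mu(A_c)\le\beta$. For fixed $x$, its section is $\bigcup_{a\in M(x)}B(a)$. This has measure at least $\beta$, with equality only if $M(x)$ is a singleton.

By Fubini's theorem, both inequalities are equalities almost everywhere. So there are dense sets $X,G\subseteq S$ and maps $\varphi:X\to S$ and $\psi:G\to S$ such that $M(x)=\{\varphi(x)\}$ and $\overline{A_c}=\overline{B(\psi(c))}$. For $x\in X$ and $c\in G$,
$$\begin{aligned}\angle(\varphi(x),c)<30^\circ&\ \Rightarrow\ \angle(x,\psi(c))\le30^\circ,\\ \angle(x,\psi(c))<30^\circ&\ \Rightarrow\ \angle(\varphi(x),c)\le30^\circ.\end{aligned}\tag{$*$}$$
In the first implication, the hypothesis says that $x\in A_c$. In the second, $x$ is a limit of points $x_m\in A_c$. Any points $a_m\in M(x_m)\cap B(c)$ then converge to $\varphi(x)$, because $M$ is compact and $M(x)$ is a singleton.

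Condition $(*)$ is symmetric in $\varphi$ and $\psi$, and it makes both maps separating. Indeed, if $\angle(\psi(c),\psi(c'))<60^\circ$, then some $x\in X$ lies in $B(\psi(c))\cap B(\psi(c'))$, and so $\angle(c,c')\le60^\circ$.

*Second step: continuity.* Call $x\in S$ a *jump* if $\varphi$ has two distinct cluster values at $x$. Call $z\in S$ a *plateau* if $\psi=z$ on $O\cap G$ for some nonempty open set $O$. There are at most countably many plateaus, since $S$ has a countable base.

We first show that every jump $x$ is at angle $30^\circ$ from two distinct plateaus. Let $a\ne b$ be cluster values at $x$. There are $c,c'$ with
$$\angle(c,a)<30^\circ<\angle(c,b),\qquad\angle(c',b)<30^\circ<\angle(c',a),\qquad\angle(c,c')>60^\circ.$$
If $\angle(a,b)>60^\circ$, take $a$ and $b$. Otherwise, extend the arc $ab$ at both ends by slightly less than $30^\circ$. These inequalities persist on open neighborhoods $O$ of $c$ and $O'$ of $c'$.

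Taking limits in $(*)$ shows that $\psi$ maps $O\cap G$ and $O'\cap G$ into $\partial B(x)$. Each image of the first set is at angle at least $60^\circ$ from each image of the second. Two points of $\partial B(x)$ at such an angle are symmetric about $x$. So $\psi$ is constant on each of the two sets, with different values.

Next, let $z$ be a plateau with open set $O$, and let $x\in\partial B(z)$. Approach $x$ by points of $X$ inside $B(z)$. By $(*)$, we obtain a cluster value $a$ with $O\subseteq\overline{B(a)}$. Approaching from outside $\overline{B(z)}$, we obtain a cluster value $b$ with $O\cap B(b)=\emptyset$. As $O$ is open, $a\ne b$. So $x$ is a jump, and it lies on $\partial B(z')$ for some plateau $z'\ne z$.

Thus $\partial B(z)$, a sphere of dimension $d-2\ge1$, is covered by countably many sets $\partial B(z)\cap\partial B(z')$. Each is a proper hyperplane section and has measure zero in $\partial B(z)$. This is impossible. So there is no plateau, and hence no jump. It follows that $\varphi$ extends continuously to $S$, and by symmetry so does $\psi$. The failure of $(*)$ is an open condition, so $(*)$ holds on all of $S\times S$, and the extensions are separating.

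*Third step: the angle $60^\circ$ is preserved.* By the Borsuk–Ulam theorem, a continuous self-map of $S$ that omits a point identifies two antipodes. So $\varphi$ and $\psi$ are onto.

Suppose that $\varphi(x)=\varphi(y)$ with $x\ne y$. The set of $c$ with $\angle(x,\psi(c))<30^\circ<\angle(y,\psi(c))$ is open and nonempty. By $(*)$ it is contained in $\partial B(\varphi(x))$, which is absurd. So $\varphi$ is a homeomorphism, and by symmetry so is $\psi$.

An open subset of a closed cap lies in the open cap, so $(*)$ now gives $\psi(B(\varphi(x)))=B(x)$. Two caps $B(x)$ and $B(y)$ are disjoint with intersecting closures exactly when $\angle(x,y)=60^\circ$. Hence $\varphi$ and $\varphi^{-1}$ preserve this angle.

*Fourth step: $\varphi$ is an isometry.* This step is a classical kind of argument; see [4], and [14] for bijections of spheres. Take $y_1,\dots,y_{d-2}\in S$ pairwise at angle $60^\circ$. The points of $S$ at angle $60^\circ$ from all of them form a circle $Z$, with center $\frac1{d-1}\sum y_i$ and squared radius $\frac d{2(d-1)}$. Two points of $Z$ are at angle $60^\circ$ exactly when they differ by a rotation of $Z$ through $\pm\gamma$, where $\cos\gamma=1/d$. By Niven's theorem, $\gamma/\pi$ is irrational.

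Let $z_0,z_1,\dots$ be an orbit of the rotation through $\gamma$. Its image under $\varphi$ lies on a congruent circle and advances by steps $\pm\gamma$. The sign never changes, since $\varphi(z_{i+2})\ne\varphi(z_i)$. So $\varphi$ preserves distances on the orbit, and by density on $Z$.

Every pair at angle at most $60^\circ$ lies on such a circle. By subdividing arcs, $\varphi$ increases no angle. The same holds for $\varphi^{-1}$, so $\varphi$ is an isometry.

Finally, let $x$ be in the domain of $f$. The point $\varphi^{-1}(f(x))$ is at angle at least $60^\circ$ from every $y\in X$ with $\angle(x,y)>60^\circ$. As $X$ is dense, the only such point is $x$. So $f(x)=\varphi(x)$. ∎

## B Proof of Theorem 4.9

We reduce from the following problem. The input consists of regular languages $L_{in},L_f\subseteq\Theta^*$ and $T\subseteq(\Theta\times\Theta)^*$. The question is whether there are words $w_0,\dots,w_n$ of equal length, with $n\ge1$, such that $w_0\in L_{in}$, $w_n\in L_f$ and $(w_m,w_{m+1})\in T$ for all $m<n$. It is undecidable, since the words can encode padded configurations of a Turing machine.

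Let $\alpha\ge2$ be the largest number of points of the closed unit ball with pairwise distances greater than 1. It is finite by compactness. By Lemma 2.1, there are such points $y_0=e_1,y_1,\dots,y_{\alpha-1}$ on $S$.

### B.1 Definition of the protocol

In $q_{in}$, every message leads to $\bot$. By an internal transition, a process enters the *waiting state* of one of the following roles, with a color $i\in\mathbb Z_4$.

- A *guard* $(i,j)$, with $1\le j<\alpha$, broadcasts $g_{i,j}$ and stops. In its waiting state, it fails on $g_{i,j'}$ for $j'\ne j$.
- A *speaker* broadcasts $(\triangleright,i)$, then any sequence of messages $(a,i)$ with $a\in\Theta$, then $(\triangleleft,i)$, and stops. In its waiting state, it fails on every $g_{i-1,j}$.
- A *listener* receives its *relevant* messages and ignores the others. The relevant messages are those of guards of colors $i-1$ and $i$, those of speakers of colors $i$ and $i+1$, and $\mathsf{done}_{i-1}$.

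Guards and speakers have no other receptions. A listener fails as soon as the sequence it has received is not a prefix of a word
$$g_{i,1}\cdots g_{i,\alpha-1}\;(\triangleright,i)(\triangleright,i{+}1)\;(a_1,i)(b_1,i{+}1)\cdots(a_\ell,i)(b_\ell,i{+}1)\;(\triangleleft,i)(\triangleleft,i{+}1)\;\mathsf{done}_{i-1}$$
with $(a,b)\in T$, where $a=a_1\cdots a_\ell$ and $b=b_1\cdots b_\ell$. In particular, it always fails on $g_{i-1,j}$.

A listener is *satisfied* if it has read such a word entirely, or if it has read all of it except $\mathsf{done}_{i-1}$ and $a\in L_{in}$. A satisfied listener may broadcast $\mathsf{done}_i$ and stop. If $b\in L_f$, it may instead go to $q_f$ by an internal transition. In either case we say that it *succeeds*.

All these checks are finite-state. Put $q_{in}$ and the waiting states in $Q_0$, the other states of guards and speakers in $Q_1^b$, the states reached by broadcasting $\mathsf{done}_i$ in $Q_2^b$, and the rest in $Q_1^r$. This shows that the protocol is $k$-phase-bounded for every $k\ge2$.

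### B.2 Completeness of the reduction

Let $w_0,\dots,w_n$ be a solution. For $0\le m\le n$, place a speaker $u_m$ at $me_1$. For $0\le m<n$, place a listener $v_m$ at $me_1$ and, for $1\le j<\alpha$, its $j$th guard at $me_1+y_j$. Processes of index $m$ take color $m\bmod4$.

The indices of adjacent processes differ by at most 3 if both are guards, by at most 2 if only one is, and by at most 1 otherwise. The guards of index $m$ are pairwise non-adjacent and at distance greater than 1 from $(m+1)e_1$. Hence no guard is adjacent to another guard of its color, or to a speaker or listener of the next color. The only neighbors that send relevant messages to $v_m$ are its own guards, $u_m$, $u_{m+1}$ and, if $m>0$, $v_{m-1}$.

First, all processes choose their roles. The guards then broadcast by increasing $j$. Next, the speakers broadcast the words $\triangleright w_m\triangleleft$ in rounds, one symbol each per round, by increasing $m$. Finally, $v_0,\dots,v_{n-2}$ broadcast $\mathsf{done}$ in turn, and $v_{n-1}$ goes to $q_f$.

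### B.3 Correctness of the reduction

Consider any execution over $\mathsf{UB}_d$. Until it succeeds, a successful listener of color $i$ receives every relevant message broadcast by its neighbors, because any message received in $q_{in}$ is fatal. So exactly one neighboring speaker of color $i$, and exactly one of color $i+1$, has started by then. Call them its *left* and *right* speakers. Their complete outputs are its words $a$ and $b$.

**Lemma B.1.** *If a successful listener $v'$ of color $i+1$ receives $\mathsf{done}_i$ from $v$, then the right speaker $u$ of $v$ is the left speaker of $v'$.*

*Proof.* Let $h_1,\dots,h_{\alpha-1}$ be the guards received by $v$. When $h_j$ broadcasts, $u$ and every $h_{j'}$ with $j'>j$ are in $q_{in}$ or waiting, and $v'$ is in $q_{in}$ or listening. In all these states, $g_{i,j}$ leads to $\bot$. None of these processes fails at that point. So the guards are pairwise non-adjacent, and none is adjacent to $u$ or $v'$.

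The guards, $u$ and $v'$ are $\alpha+1$ distinct neighbors of $v$, so two of them are adjacent. These can only be $u$ and $v'$. As $u$ starts before $v$ broadcasts $\mathsf{done}_i$, it is the left speaker of $v'$. ∎

Start from a listener that reaches $q_f$, and follow the received $\mathsf{done}$ messages backwards in time. This ends at a listener that succeeded without such a message, so its word $a$ is in $L_{in}$. By Lemma B.1, the words of the speakers along this chain form a solution. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

Suppose that a process $v$ reaches $q_f$, and take the directions of its neighbors as seen from $v$. If $d=2$, perturb them so that the offsets are distinct and angles greater than $60^\circ$ remain so. By Lemma 2.1, clashing neighbors are adjacent in the original topology.

Represent each configuration by the state of $v$ and the word of those neighbors that are in $Q^b$. A step of $v$ or of a represented neighbor is an abstract step followed by a loss. Indeed, every letter erased by the abstract step stands for a process that does receive the message, and so leaves $Q^b$. Any other step is a possibly empty loss.

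Conversely, take an abstract run. Put one process at the origin and one on $S$ for each initial letter, in the given sector and, if $d=2$, with increasing offsets. Adjacency on $S$ is then exactly clashing. Replay the abstract steps, and never again schedule a process whose letter has been erased. By induction, the center and the remaining letters have the states of their processes. ∎

### C.2 Proof of Lemma 5.2

A sequence is *bad* for an order if no term is less than or equal to a later term. Consider a sequence of words over $p$ letters whose $\ell$th word has length at most $\ell$. If it is bad for the subword order, its length is at most $F_{\omega^\omega}(g(p))$ [20]. If it is bad for multiset inclusion, its length is at most $F_\omega(g(p))$ [13]. Here $g$ is a fixed primitive recursive function, and the $F_\alpha$ are the fast-growing functions of [19].

Take an abstract run reaching $q_f$ with the least number $n$ of abstract steps. Erasing a letter changes neither the moves available to the others nor their effects. We may therefore erase each letter just after its own last move, or at the start if it never moves.

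Let $(q_i,w_i)$ be the configuration after step $i$ and the losses that follow it. Each letter of $w_i$ moves later, so $|w_i|\le n-i$. If $i<j$, $q_i=q_j$ and $w_j$ is a subword of $w_i$, then steps $i+1,\dots,j$ can be replaced by a loss. This contradicts the choice of $n$.

So the words $q_nw_n,\dots,q_0w_0$, over at most $7|Q|$ letters, form a bad sequence of the kind above. For $d=1$ the order of the letters is irrelevant, and the sequence is bad for multiset inclusion. In both cases we obtain the stated bound on $n$, and hence on all the $|w_i|$. An exhaustive search within this bound proves the lemma. ∎

### C.3 Proof of Lemma 5.3

Both reductions build programs as in Section 4.1. The automaton follows the control of the simulated system. At the target location, it empties its registers and accepts.

*Dimension 1.* Control-state reachability is $\mathbf F_\omega$-hard for machines with nonnegative counters, initially zero, that can be incremented, decremented and reset [21].

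The program keeps one token in a register $o$ and has one pool per counter. Every later token is created by $\mathsf{mv}(\mathsf{new},r)$ followed by $\mathsf{probe}(r,o)$. These tokens all have the direction opposite to that of $o$, so they are pairwise adjacent. An increment creates a token and moves it to the pool. A decrement moves a token from the pool to $\mathsf{out}$. A reset creates a token, probes the pool with it, and discards it.

In any execution, a pool holds at most as many tokens as the value of its counter. So an accepting path followed by a controller is a run of the machine. Conversely, placing $o$ at $+1$ and all other tokens at $-1$ simulates any run exactly.

*Dimension 2.* Control-state reachability is $\mathbf F_{\omega^\omega}$-hard for finite automata with one lossy FIFO channel, initially empty [6, 19].

We use $\mathsf{near}$ with the gadget of Example 4.3, and name tokens after their registers. The program first creates two permanent tokens $o,o'$ and tests $\mathsf{near}(o,o')$. We identify a token with its signed angle from $o$. Up to a reflection, $o'\in[-60^\circ,0^\circ]$.

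Call a token $x$ *positive* if it has passed $\mathsf{near}(x,o)$ and $\mathsf{probe}(x,o')$. Then $|x|\le60^\circ$ and $|x-o'|>60^\circ$, so $x\in(0^\circ,60^\circ]$. For positive tokens $x,y$, the macro $\mathsf{less}(x,y)$ creates a token $z$, performs
$$\mathsf{near}(z,o),\qquad\mathsf{near}(z,x),\qquad\mathsf{probe}(z,y),$$
and discards $z$. Since $|z|\le60^\circ$ and $y>0^\circ$, the probe forces $z<y-60^\circ$. Hence $x\le z+60^\circ<y$.

The program has one pool per channel symbol and two registers $\mathsf{rd},\mathsf{wr}$. These are initialized with positive tokens.

- To *write* $m$, create a positive token $x$ and test $\mathsf{less}(\mathsf{wr},x)$. Replace $\mathsf{wr}$ by a fresh positive token and test $\mathsf{less}(x,\mathsf{wr})$. Move $x$ to pool $m$.
- To *read* $m$, take a token $x$ from pool $m$ and test $\mathsf{less}(\mathsf{rd},x)$. Replace $\mathsf{rd}$ by $x$.

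In any execution, tokens are written in increasing order and read in increasing order, and each is read after it is written. So an accepting path followed by a controller is a run of the lossy channel system.

Conversely, take a run of that system. Place $o$ at $0^\circ$ and $o'$ at $-45^\circ$. Place the positive tokens in $(20^\circ,40^\circ)$, increasing in order of creation. In $\mathsf{less}(x,y)$, use $z=(x+y)/2-60^\circ$. Leave the tokens of lost messages in their pools. Every $\mathsf{near}$ test then concerns an angle below $60^\circ$, and every other probe concerns an angle above $60^\circ$. So $q_f$ is covered over $\mathsf{UB}_2$. ∎
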